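\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pn}{\hat{\mathbb{P}}^n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}^d}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Mx}{\mathsf{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lin}{\varphi_{\mathrm{lin}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}

\title{Exact Asymptotics of the Wasserstein-2 GAN:\\ Null Limit Laws for Empirical Optimal Transport in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein-2 GAN scores a generator by its transport cost to the empirical distribution. Even a perfect generator pays a random cost $C_n=W_2^2(\PP,\Pn)$, and finding the limit law of this cost beyond dimension one is a long-standing problem. We solve it for every smooth positive density $\rho$ on the $d$-dimensional torus, and we determine the error of the trained generator.
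\begin{itemize}
\item Fluctuations: $C_n-\E C_n$ has a non-Gaussian limit at scale $1/n$ for $d=2,3$. It has a Gaussian limit at scale $\sqrt{\log n}/n$ for $d=4$, and a nondegenerate Gaussian limit at scale $n^{-1/2-2/d}$ for $d\ge5$.
\item Size: for $d\ge3$, $n^{2/d}C_n$ converges to $\beta_d\int\rho^{1-2/d}$, where $\beta_d$ depends only on $d$. For $d\geq5$ this extends to Gaussian distributions and their finite mixtures on $\R^d$.
\item Generalization: the trained generator has an explicit bias of order $n^{-2/d}$ toward lower R\'enyi entropy. In the Gaussian model, where Zhu, Jiao and Tse placed the error between $n^{-3/d}$ and $n^{-1/d}$, we find the rate $n^{-2/d}$ and its constant.
\end{itemize}
\end{abstract}

\tableofcontents

\section{Introduction}

A generative adversarial network (GAN) with an unrestricted Wasserstein-2 discriminator compares a generator with the data by optimal transport. Suppose that the generator reproduces the true distribution $\PP$ exactly. On $n$ samples with empirical distribution $\Pn$, the discriminator still earns
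\begin{equation}
C_n=W_2^2(\PP,\Pn).
\end{equation}
The slow decay of such costs is the usual explanation of why the discriminator wins in high dimension \cite{arora}. Zhu, Jiao and Tse \cite{zjt}, refining \cite{feizi}, based their analysis of this GAN on $C_n$. They bounded the error of the trained Gaussian generator from both sides, proposed to predict sample sizes from matching costs, and asked for the exact rate of $C_n$. These topics lead to one question: \emph{how large is $C_n$, and how does it fluctuate?} The answer determines when a value earned by the discriminator is evidence against the generator.

The question is also central in statistical optimal transport. In dimension one the limit law follows from quantile processes \cite{dgu}. In higher dimension, del Barrio and Loubes \cite{dl} proved a central limit theorem at scale $n^{-1/2}$ for the cost to a fixed distribution, but its variance vanishes when that distribution is $\PP$. The survey \cite{survey} discusses this null case. We know of no earlier proof of a nondegenerate null limit law for a density in dimension $d\ge2$.

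\subsection{Main contributions}

\begin{itemize}
\item \textbf{Fluctuations}: we find the normalization and the limit law of $C_n$ on the torus for every $d\ge2$ (Theorem~\ref{thm:clt}). This is our main result. There is a phase transition at $d=4$. Above it, linearizing the Monge--Amp\`ere equation leaves an error bound of the same order as the fluctuations, and a different argument is needed.
\item \textbf{Size}: we prove that $n^{2/d}C_n$ converges for non-uniform densities and identify the limit (Theorem~\ref{thm:lln}).
\item \textbf{Generalization}: we give the asymptotic expansion of the minimum-$W_2$ estimator (Theorem~\ref{thm:gan}), and we close the gap in \cite[Theorem 5]{zjt} (Theorem~\ref{thm:gauss}).
\end{itemize}

\medskip
\noindent{\bf Organization of paper.} Section~\ref{sec:form} sets up the problem and states two tools. Section~\ref{sec:disc} studies $C_n$, and Section~\ref{sec:gen} studies the trained generator. Appendix~\ref{app:facts} lists the known results that we use. Appendix~\ref{app:proofs} contains the proofs.

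\medskip
\noindent{\bf Notations.} Functions and measures on $\TT=\R^d/\mathbb{Z}^d$ are identified with periodic ones on $\R^d$. Periodic integrands are integrated over one period, and $\|\cdot\|_q$ is the norm of $L^q(\TT)$. The ball of radius $r$ about $x$ is $B_r(x)$, and $B_r=B_r(0)$. We fix a smooth radial probability density $k$ supported in $B_1$ and put $k_r=r^{-d}k(\cdot/r)$. We write $T_\#\mu$ for a pushforward, $A:B$ for $\Tr(A^TB)$, and $\Rightarrow$ for convergence in law. Constants in $\lesssim$ may depend on $d$, on the density and on moment exponents, but never on $n$.

\section{Formulation of the transport problem}\label{sec:form}

Unless stated otherwise, $d\ge2$ and $\PP$ has a smooth positive density $\rho$ on $\TT$. The samples $X_1,\dots,X_n$ are i.i.d.\ with law $\PP$. We use the operator
\[
\cL f=-\operatorname{div}(\rho\nabla f),
\]
and write $0<\lambda_1\le\lambda_2\le\cdots$ for the nonzero eigenvalues of $\rho^{-1}\cL$ on $L^2(\PP)$.

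\subsection{The optimal discriminator}

For every probability measure $\mu$ on $\TT$ there is a periodic function $\varphi$ with the following properties \cite{cordero}. The function $|x|^2/2+\varphi$ is convex, and
\begin{equation}\label{eq:brenier}
u=\nabla\varphi,\qquad T(x)=x+u(x),\qquad T_\#\PP=\mu,\qquad W_2^2(\PP,\mu)=\int|u|^2d\PP .
\end{equation}
We normalize $\int\varphi\,d\PP=0$. In GAN terms, $\varphi$ is the optimal discriminator. Although the displacement $u$ is optimized only in $L^2$, it is also small in every $L^q$.

\begin{theorem}\label{thm:cz}
Let $2<q<\infty$ and $0<h\le1$. For every probability measure $\mu$ on $\TT$,
\[
\|u\|_q\lesssim\|\nabla\Delta^{-1}(\mu*k_h-\rho)\|_q+h\|\mu*k_h\|_q ,
\]
with a constant independent of $\mu$ and $h$.
\end{theorem}

\begin{remark}
Approximating the displacement by a harmonic gradient at successive scales is the idea of Goldman, Huesmann and Otto \cite{gho}. We give a self-contained version based on a Caccioppoli inequality. We combine it with the sharp maximal function, as in nonlinear Calder\'on--Zygmund theory \cite{iwaniec}.
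\end{remark}

The proof is in Appendix~\ref{pf:cz}.

\subsection{The microscopic problem}

At scale $n^{-1/d}$ the sample looks like a Poisson process. We identify a point configuration with its counting measure.

\begin{definition}[Poisson solution]\label{def:sol}
A Poisson solution is a random pair $(\eta,\Phi)$, where $\eta$ is a Poisson process of intensity one on $\R^d$ and $\Phi(0)=0$, such that:
\begin{enumerate}
\item \textbf{Transport:} $|y|^2/2+\Phi(y)$ is convex, and its gradient pushes Lebesgue measure to $\eta$.
\item \textbf{Stationarity:} $(\eta-x,\Phi(\cdot+x)-\Phi(x))$ has the same law for all $x$.
\item \textbf{Growth:} $H_\Phi(x)=\sup_y(|\nabla\Phi(y)|-|y-x|/4)$ has moments of all orders, and $\E\int_{B_R}\Phi^2=O(R^{d+3/2})$ as $R\to\infty$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:poisson}
For $d\ge3$ a Poisson solution exists and is unique in law. Moreover, $\Phi$ is a measurable function of $\eta$.
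\end{lemma}

Huesmann and Sturm \cite{hs} proved existence and uniqueness of the cost-minimizing coupling of Lebesgue and Poisson measures. Lemma~\ref{lem:poisson} is a variant in which a growth condition replaces minimality. It is proved in Appendix~\ref{pf:local}. We define
\[
\beta_d=\E|\nabla\Phi(0)|^2\in(0,\infty),\qquad \gamma_d=\Big(\frac12-\frac1d\Big)\beta_d .
\]

\section{Strength of the discriminator}\label{sec:disc}

\subsection{The size of the cost}

\begin{theorem}\label{thm:lln}
For $d\ge3$,
\[
n^{2/d}C_n\longrightarrow\beta_d\int\rho^{1-2/d}\qquad\text{in }L^1 .
\]
For $d\ge5$ the same holds for every positive Schwartz density $\rho$ on $\R^d$.
\end{theorem}

\begin{remark}
The order $n^{-2/d}$ is well known; see \cite{fg}, and \cite{lz} for Gaussian data. The limit is known to exist for the uniform distribution on a cube \cite{bb,dss,gt}. For non-uniform densities, \cite{bb,dss,cgpt} give upper and lower bounds of the above form with two constants, coming from two boundary conditions. In dimension two the order is $(\log n)/n$ \cite{akt}, and the constant was found in \cite{ast}.
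\end{remark}

The proof is in Appendix~\ref{pf:lln}.

\subsection{The limit law of the cost}

\begin{theorem}\label{thm:clt}
Let $\rho$ be a smooth positive density on $\TT$.
\begin{enumerate}
\item If $d\in\{2,3\}$, then with i.i.d.\ standard normal variables $N_i$,
\[
n(C_n-\E C_n)\Rightarrow\sum_{i\ge1}\frac{N_i^2-1}{\lambda_i}.
\]
\item If $d=4$, then
\[
\frac{n}{\sqrt{\log n}}(C_n-\E C_n)\Rightarrow\cN\Big(0,\frac1{16\pi^2}\Big).
\]
\item If $d\ge5$, there is $\alpha_d\in(0,\infty)$, depending only on $d$, such that
\[
n^{1/2+2/d}(C_n-\E C_n)\Rightarrow\cN(0,\sigma^2),\qquad
\sigma^2=\alpha_d\int\rho^{1-4/d}+\gamma_d^2\Var_\PP(\rho^{-2/d}).
\]
The variances converge to $\sigma^2$. If $\ell$ is Lipschitz and $\int\ell\,d\PP=0$, the convergence holds jointly with that of $n^{-1/2}\sum_i\ell(X_i)$. The joint limit is Gaussian, with covariance $\gamma_d\int\ell\rho^{1-2/d}$.
\end{enumerate}
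\end{theorem}

\begin{remark}
The ansatz of Caracciolo, Lucibello, Parisi and Sicuro \cite{clps} replaces $C_n$ by a squared $H^{-1}$ norm. Ledoux \cite{ledoux} studied the fluctuations of that norm in dimension two, which suggest the limit in Part~1. We justify the replacement for $d\le4$ by applying the Efron--Stein inequality to dual potentials, a device from \cite{dl}.

Part~3 uses martingales, in the spirit of stabilization methods \cite{kl,py}. Those methods require the cost of adding one point to be nearly a local function of the sample. We prove locality only for its \emph{gradient} in the position of the point. The low frequencies, which the gradient does not control, are handled by a transport identity and the Hoeffding decomposition (Lemma~\ref{lem:low}).
\end{remark}

The proof is in Appendix~\ref{pf:clt}. Theorem~\ref{thm:clt} has the following consequences for $d\ge5$.
\begin{enumerate}
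\item The relative fluctuation of $C_n$ is of order $n^{-1/2}$. The amount by which the discriminator wins is therefore predictable at the parametric rate.
\item Suppose the data have density $\rho(1+\ell/\sqrt n)$. By Le Cam's third lemma, the limit becomes $\cN(\gamma_d\int\ell\rho^{1-2/d},\sigma^2)$. At this scale the discriminator sees a single direction of perturbation, and it sees none if $\rho$ is uniform.
\end{enumerate}

\begin{remark}
Theorem~\ref{thm:clt} concerns the one-sample quadratic cost on the torus. We do not prove a limit law on $\R^d$ or for two samples. The centering is the exact mean, which can be simulated from the generator. We have no closed form for $\alpha_d$ or $\beta_d$.
\end{remark}

\section{Generalization of the naive algorithm}\label{sec:gen}

The naive algorithm of \cite{zjt} outputs a generator that minimizes the $W_2$ distance to $\Pn$.

\subsection{Smooth generator families}

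Let $\Theta\subset\R^p$ be compact. Let $\PP_\theta$, $\theta\in\Theta$, be distinct distributions on $\TT$ whose densities $\rho_\theta(x)$ are positive and jointly smooth. Assume that $\PP=\PP_{\theta_0}$ for an interior point $\theta_0$ at which the functions $\partial_{\theta_i}\rho_\theta$ are linearly independent. Let $s=(s_1,\dots,s_p)$ solve $\cL s_i=\partial_{\theta_i}\rho_\theta|_{\theta_0}$. The matrix $J_{ij}=\int\nabla s_i\cdot\nabla s_j\,d\PP$ is then invertible.

\begin{theorem}\label{thm:gan}
Let $d\ge3$, and let $\hat\theta$ minimize $W_2(\PP_\theta,\Pn)$. Then
\[
\hat\theta-\theta_0=J^{-1}\left(\int s\,d(\Pn-\PP)-\frac{\beta_d}{4}\,n^{-2/d}\,\nabla_\theta\int\rho_\theta^{1-2/d}\Big|_{\theta_0}\right)+o_P(n^{-1/2}+n^{-2/d}).
\]
\end{theorem}

\begin{remark}
The integral $\int\rho_\theta^{1-2/d}$ is an increasing function of the R\'enyi entropy of order $1-2/d$. The bias is thus a gradient step toward a more concentrated generator, a mild form of mode collapse that occurs even with exact optimization. When the gradient is nonzero, the bias is negligible for $d=3$, matches the noise for $d=4$, and dominates it for $d\ge5$. For limit laws of minimum Wasserstein estimators in dimension one, see \cite{bernton}.
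\end{remark}

The proof is in Appendix~\ref{pf:gan}.

\subsection{The Gaussian model}

We now take the model used for the lower bound in \cite[Theorem 5]{zjt}.

\begin{theorem}\label{thm:gauss}
Let $d\ge5$ and $\PP=\cN(0,I_d)$. Let $\hat A\in\R^{d\times d}$ minimize $W_2(\cN(0,AA^T),\Pn)$. Then, in probability,
\[
n^{2/d}\,W_2\big(\cN(0,\hat A\hat A^T),\PP\big)\longrightarrow\frac{\pi\beta_d}{\sqrt d}\Big(1-\frac2d\Big)^{-d/2}.
\]
\end{theorem}

The proof is in Appendix~\ref{pf:gauss}.

\appendix

\section{Definitions and Standard Facts}\label{app:facts}

\paragraph{Maximal functions.} Let $\Mx f(x)$ be the supremum of the averages of $|f|$ over balls centered at $x$. Let $f^\#(x)$ be the supremum of the mean oscillations of $f$ over these balls. For $1<q<\infty$ we have $\|\Mx f\|_q\lesssim\|f\|_q$. If $f\in L^q$ and $\int f=0$, then $\|f\|_q\lesssim\|f^\#\|_q$ (Fefferman--Stein).

\paragraph{Elliptic estimates.} Let $G$ be the symmetric Green function defined by $\cL G(\cdot,y)=\delta_y-\rho$ and $\int G(\cdot,y)d\PP=0$. As an integral operator, $G$ maps $L^q$ to $W^{2,q}$ for $1<q<\infty$, and $H^s$ to $H^{s+2}$ for real $s$. With $r$ the distance from $x$ to $y$, we have $|\nabla_xG|\lesssim r^{1-d}$ and $|G|\lesssim r^{2-d}$. For $d=2$ the last bound is replaced by $1+|\log r|$. For $d=4$,
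\begin{equation}\label{eq:green4}
G(x,y)=\frac{1}{4\pi^2\rho(x)r^2}+O(1/r).
\end{equation}

\paragraph{Moment inequalities.} A sum of independent centered variables, each bounded by $B$ and with total variance $V$, has $L^q$ norm $\lesssim B+\sqrt V$ (Bernstein). Let $F$ be a symmetric function of the sample, and let $F'$ be its value when $X_1$ is replaced by an independent copy $X_1'$. Then $\Var F\le\frac n2\E(F-F')^2=n\E(F-F')_+^2$ (Efron--Stein).

\paragraph{Degenerate U-statistics.} Let $K\in L^2(\PP\otimes\PP)$ be symmetric with $\int K(x,\cdot)d\PP=0$, and put $U_n=n^{-1}\sum_{i\ne j}K(X_i,X_j)$. Then $\E U_n^2\le2\E K^2$. If $K$ is fixed and has eigenvalues $\kappa_i$, then $U_n\Rightarrow\sum_i\kappa_i(N_i^2-1)$. If $K$ depends on $n$, put $K^{(2)}(x,y)=\int K(x,z)K(z,y)d\PP(z)$. Hall's theorem \cite{hall} gives $U_n/\sqrt{2\E K^2}\Rightarrow\cN(0,1)$ provided that
\[
\E(K^{(2)})^2+n^{-1}\E K^4=o\big((\E K^2)^2\big).
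\]

\paragraph{A bound on $\R^d$.} For $d\ge5$ and every probability measure $\mu$ on $\R^d$, \cite[Theorem 1]{fg} gives
\begin{equation}\label{eq:fg}
\E W_2^2(\mu,\hat\mu^n)\le C(d)\Big(\int|x|^4d\mu\Big)^{1/2}n^{-2/d}.
\end{equation}

\section{Proof of Lemmas and Theorems}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:cz}}\label{pf:cz}

Convexity of $|x|^2/2+\varphi$ gives, for $w$ equal to $\varphi$ minus any affine function,
\begin{equation}\label{eq:semi}
w(x+\nabla w(x))\ge w(x)+\tfrac12|\nabla w(x)|^2,\qquad w\le w*k_h+\tfrac12h^2 .
\end{equation}

\begin{lemma}\label{lem:mono}
Let $b\in\R^d$ and $t=|u(x)-b|$. Then $|u-b|\ge t/4$ a.e.\ on a ball of radius $t/4$ contained in $B_t(x)$.
\end{lemma}

\begin{proof}
Put $v=u-b$ and let $|z-v(x)/2|\le t/4$. Monotonicity of $T$ gives
\[
v(x+z)\cdot z\ge(v(x)-z)\cdot z=t^2/4-|z-v(x)/2|^2\ge3t^2/16 .
\]
Since $|z|\le3t/4$, the claim follows.
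\end{proof}

Let $\eps\in(0,1/200]$ be a constant, to be fixed in Step 3. Define
\[
H(y)=h+\sup_x\big(|u(x)|-\eps|x-y|\big).
\]
If $t=|u(x)|>\eps|x-y|$, the ball given by Lemma~\ref{lem:mono} with $b=0$ lies in $B_{2t/\eps}(y)$. Hence
\begin{equation}\label{eq:HM}
H\le h+C\eps^{-d}\,\Mx u .
\end{equation}
Put $\mu_h=\mu*k_h$, $j=\nabla\Delta^{-1}(\mu_h-\rho)$ and $g=|j|+h(1+\mu_h)$. Since $\|\mu_h\|_q\ge1$, it suffices to show that $\|u\|_q\lesssim\|g\|_q$.

\paragraph{Step 1: the $L^2$ bound.} By \eqref{eq:semi},
\[
\tfrac12\int|u|^2d\PP\le\int\varphi\,d(\mu-\PP)\le\int\varphi(\mu_h-\rho)+\tfrac12h^2=-\int u\cdot j+\tfrac12h^2 .
\]
Thus $\|u\|_2\lesssim\|j\|_2+h$. If $\mu$ has a density $\rho'\in L^2$, letting $h\to0$ also gives
\begin{equation}\label{eq:W2L2}
W_2(\PP,\mu)\lesssim\|\rho'-\rho\|_2 .
\end{equation}

\paragraph{Step 2: a Caccioppoli inequality.} Fix a point and take it as the origin. Write $[f]_r$ for the root mean square of $f$ on $B_r$. Put $H=H(0)$ and $D=\sup_r[g]_r\ge h$. Suppose that
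\[
H/\eps\le r\le1,\qquad |b|\le\tau r,\qquad 2\eps\le\tau\le1/100 .
\]
Let $w=\varphi-b\cdot x-c$, $v=\nabla w=u-b$ and $D_*=D+r|b|$. We claim that
\begin{equation}\label{eq:cacc}
[v]_{r/4}^2\lesssim r^{-2}[w]_r^2+\tau[v]_r^2+D_*[v]_r+D_*^2 ,
\end{equation}
with a constant independent of $\eps$ and $\tau$.

We may assume that $w$ has mean zero on $B_r$, since this choice of $c$ minimizes $[w]_r$. Then $[w]_r\lesssim r[v]_r$. On $B_r$ we have $|u|\le2\eps r$, $|v|\le2\tau r$ and $|w|\lesssim\tau r^2$. Also $h\le\eps r$, and $x+v(x)\in B_{r/2}$ forces $x\in B_r$.

Let $0\le\zeta\le1$ be smooth, equal to one on $B_{r/3}$ and supported in $B_{r/2}$, with $|\nabla\zeta|\lesssim1/r$. Put $F=\zeta^2w$. We have
\[
|\zeta^2(x+v)-\zeta^2(x)|\lesssim\zeta(x+v)|v|/r+|v|^2/r^2 .
\]
With \eqref{eq:semi} and Young's inequality, this gives on $B_r$
\[
F(x+v)-F(x)\ge\tfrac14\zeta^2(x+v)|v|^2-Cw^2/r^2-C\tau|v|^2 .
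\]
The left side vanishes outside $B_r$, and $\zeta(x+v)=1$ on $B_{r/4}$. So it remains to bound from above
\begin{equation}\label{eq:test}
\int\big(F(x+v)-F(x)\big)d\PP=\int F(y-b)\,d\mu(y)-\int F\,d\PP .
\end{equation}
The second inequality in \eqref{eq:semi} gives
\[
F\le F*k_h+Ch\big((|w|/r+h)\mathbf 1_{B_{3r/4}}\big)*k_h .
\]
Hence replacing $\mu$ by $\mu_h$ in \eqref{eq:test} costs at most $Cr^dD([v]_r+D)$. Since $\mu_h-\rho=\operatorname{div}j$, replacing $\mu_h$ by $\rho$ costs at most $Cr^dD[v]_r$. What remains is $\int F\,(\rho(\cdot+b)-\rho)\lesssim r^{d+1}|b|[v]_r$. This proves \eqref{eq:cacc}.

\paragraph{Step 3: decay of the oscillation.} Let $b_r$ be the mean of $u$ on $B_r$, and let $e(r)=[u-b_r]_r$. We claim that $\theta\in(0,1/16)$ and $\eps$ can be fixed so that
\begin{equation}\label{eq:decay}
e(\theta r)\le\tfrac12e(r)+C(D+r|b_r|)\qquad\text{whenever }H/(\eps\theta)\le r\le\eps .
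\end{equation}
Until they are fixed, constants in $\lesssim$ do not depend on $\theta$ or $\eps$. Use the notation of Step 2 with $b=b_r$, and put $e=e(r)\le2\eps r$. If $D_*>\eps e$, then \eqref{eq:decay} follows from $e(\theta r)\le\theta^{-d/2}e$. So assume $D_*\le\eps e$.

Apply the identity \eqref{eq:test} to $F=f(\cdot/r)$, where $f\in C_c^\infty(B_{1/2})$ and $\|f\|_{C^2}\le1$. Here $|F-F*k_h|\lesssim h/r$. The same three replacements show that the right side is $O(r^{d-1}D_*)$. By Taylor's formula, the left side equals
\[
\rho(0)\int\nabla F\cdot v+O\big(r^{d-1}(re+e^2/r)\big).
\]
Therefore $\tilde w(y)=w(ry)/(re)$ is bounded in $H^1(B_1)$, and $|\int\nabla f\cdot\nabla\tilde w|\lesssim\eps$ for all such $f$.

By Rellich's theorem, any sequence of such functions with $\eps\to0$ has a subsequence converging in $L^2$ to a function harmonic in $B_{1/2}$. So if $\eps$ is small in terms of $\theta$, then $\tilde w$ is within $\theta^{2+d/2}$ in $L^2(B_{1/2})$ of a harmonic function of bounded $H^1$ norm. The first-order Taylor polynomial $l$ of that function at the origin satisfies $|\nabla l|\lesssim1$ and $[\tilde w-l]_{4\theta}\lesssim\theta^2$.

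Now apply \eqref{eq:cacc} on $B_{4\theta r}$, with slope $b'=b+e\nabla l$ and $\tau=C\eps/\theta$. We have $[u-b']_{4\theta r}\lesssim\theta^{-d/2}e$ and $D+r|b'|\lesssim\eps e$. Thus
\[
e(\theta r)^2\lesssim(\theta^2+\eps\theta^{-d-1})\,e^2 .
\]
Choosing first $\theta$ and then $\eps$ small proves \eqref{eq:decay}. Both are fixed from now on.

\paragraph{Step 4: conclusion.} Let $r_1\le\eps$. For $r\ge\theta r_1$ we have $e(r)\le C(r_1)\|u\|_2$. Iterating \eqref{eq:decay} gives, for all $r\ge H/\eps$,
\[
e(r)\lesssim S:=D+r_1\Mx u(0)+C(r_1)\|u\|_2 ,
\]
with an implicit constant independent of $r_1$. For smaller balls, put $r_*=2H/\eps$ and take $x\in B_{r_*/2}$. Then $t=|u(x)-b_{r_*}|\le r_*/2$, so Lemma~\ref{lem:mono} gives $t^{d+2}\lesssim r_*^dS^2$. The origin was arbitrary, so at every point
\[
u^\#\lesssim S+H^{d/(d+2)}S^{2/(d+2)} .
\]
The function $u$ is bounded and has mean zero, and $S\ge h$. The Fefferman--Stein inequality, \eqref{eq:HM} and Young's inequality therefore give $\|u\|_q\lesssim\|S\|_q$. Since $D=(\Mx g^2)^{1/2}$ and $q>2$,
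\[
\|u\|_q\lesssim\|g\|_q+r_1\|u\|_q+C(r_1)\|u\|_2 .
\]
Take $r_1$ small and use Step 1. \qed

\subsection{Linearization of the discriminator}

From now on $\mu=\Pn$ and
\[
h=n^{-1/d},\qquad\rho_n=\Pn*k_h .
\]
When $d=2$, all moment bounds are understood up to a power of $\log n$.

The field $j(x)$ is an average of $n$ independent terms of size $O((|x-X_i|+h)^{1-d})$, and its mean is $O(h^2)$. Bernstein's inequality gives $\E|j(x)|^q\lesssim h^q$, and likewise $\E\rho_n(x)^q\lesssim1$. Theorem~\ref{thm:cz} and \eqref{eq:HM} yield
\begin{equation}\label{eq:mom}
\E\int H^q\,d\PP+\E\int H^q\,d\Pn\lesssim h^q\qquad(q<\infty).
\end{equation}
For the second integral we used $H(Tx)\le H(x)+\eps|u(x)|\le2H(x)$.

Put $T_t(x)=x+tu(x)$, and define the matrix-valued measures
\[
M^0=\int_0^1(1-t)\,(T_t)_\#(uu^T\PP)\,dt,\qquad M^1=\int_0^1t\,(T_t)_\#(uu^T\PP)\,dt .
\]
Taylor's formula at the two ends of the segment from $x$ to $Tx$ gives, for smooth periodic $f$,
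\begin{align}
\int f\,d(\Pn-\PP)&=\int\nabla f\cdot u\,d\PP+\int\nabla^2f:dM^0,\label{eq:T0}\\
\int\nabla f(Tx)\cdot u(x)\,d\PP(x)&=\int f\,d(\Pn-\PP)+\int\nabla^2f:dM^1 .\label{eq:T1}
\end{align}
If $|T_tx-y|\le h$, then $|x-y|+|u(x)|\lesssim H(y)$. Hence
\begin{equation}\label{eq:Lam}
\Lambda(y):=h^{-d}(|M^0|+|M^1|)(B_h(y))\lesssim h^{-d}H(y)^{d+2},\qquad\E\|\Lambda\|_q^q\lesssim h^{2q}.
\end{equation}

Define the linearized potential and the dual potential by
\[
\lin=G(\rho_n-\rho*k_h),\qquad\psi(y)=\inf_x\big(\varphi(x)+\tfrac12|x-y|^2\big).
\]

\begin{lemma}\label{lem:lin}
We have $\E\|\varphi-\lin\|_4^4\lesssim h^8$. The function $\omega=\psi-\lin*k_h$ satisfies
\[
\E\,\omega(X_1)^2+\E\,\omega(X_1')^2\lesssim h^4 .
\]
If $d\ge5$, the last bound also holds with $\psi$ in place of $\omega$.
\end{lemma}

\begin{proof}
Applying \eqref{eq:T0} to $f*k_h$ gives
\[
\int(\lin-\varphi)\,\cL f=\int(\nabla f*k_h-\nabla f)\cdot u\,d\PP+\int\nabla^2f:(M^0*k_h).
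\]
The right side is at most $C\|\nabla^2f\|_{4/3}(h\|u\|_4+\|\Lambda\|_4)$ in absolute value, and $\|\nabla^2f\|_{4/3}\lesssim\|\cL f\|_{4/3}$. Both potentials have $\PP$-mean zero. Duality gives $\|\varphi-\lin\|_4\lesssim h\|u\|_4+\|\Lambda\|_4$, which proves the first claim.

Since $|\varphi(x)-\varphi(y)|\le H(y)|x-y|+\eps|x-y|^2$, we have $|\psi-\varphi*k_h|\lesssim H^2$. Also
\[
\int\big((\varphi-\lin)*k_h\big)^2d\Pn\le\|\varphi-\lin\|_4^2\,\|\rho_n\|_2 ,
\]
and similarly for $\PP$. With \eqref{eq:mom} this proves the second claim. For $d\ge5$, Bernstein's inequality and the bound on $G$ give $\E\|\lin\|_4^4\lesssim h^8$. Then $\E\|\varphi\|_4^4\lesssim h^8$, and the same argument applies to $\psi$.
\end{proof}

Let $C_n'$ be the cost when $X_1$ is replaced by $X_1'$. We have $\frac12C_n=\int\psi\,d\Pn-\int\varphi\,d\PP$, and the same pair of potentials is feasible for the dual problem of $C_n'$. Thus
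\begin{equation}\label{eq:dual}
C_n-C_n'\le\frac2n\big(\psi(X_1)-\psi(X_1')\big).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:poisson} and the local limit}\label{pf:local}

In this subsection $d\ge3$.

\subsubsection{Uniqueness}

Take two Poisson solutions. Couple them so that they share $\eta$ and are conditionally independent given $\eta$. The triple $(\eta,\Phi,\Phi')$ is then stationary. Let $T,T'$ be the two transport maps. Put $\Psi(y)=\inf_x(\Phi(x)+|x-y|^2/2)$, define $\Psi'$ in the same way, and let $g=\Psi'-\Psi$. Then
\begin{align*}
\Gamma(x):={}&g(T'x)-g(Tx)\\
={}&\big[\Phi(x)+\tfrac12|x-T'x|^2-\Psi(T'x)\big]+\big[\Phi'(x)+\tfrac12|x-Tx|^2-\Psi'(Tx)\big]
\end{align*}
is stationary and nonnegative. At points of differentiability it vanishes only if $Tx=T'x$.

Let $0\le\chi\le1$ be $1/R$-Lipschitz, equal to one on $B_R$ and zero outside $B_{2R}$. Both maps push Lebesgue measure to $\eta$, so $\int(\chi g)(T'x)\,dx=\int(\chi g)(Tx)\,dx$. On the event $\max(H_\Phi(0),H_{\Phi'}(0))\le R/4$, whose probability tends to one, this gives
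\[
\int_{B_{R/2}}\Gamma\le\frac1R\int_{B_{3R}}|Tx-T'x|\,|g(Tx)|\,dx .
\]
Now $|g(Tx)|\lesssim|\Phi(x)|+|\Phi'(x)|+H_\Phi(x)^2+H_{\Phi'}(x)^2$. By the growth condition, the right side has expectation $O(R^{d-1/4})$. So the average of $\min(\Gamma,1)$ over $B_{R/2}$ tends to zero in probability. By stationarity $\Gamma=0$ a.e., and hence $\Phi=\Phi'$.

This proves uniqueness in law. Applied to two copies of one solution, it shows that $\Phi$ is a function of $\eta$. By stationarity there is a measurable map $\mathsf u$ such that, almost surely,
\begin{equation}\label{eq:factor}
\nabla\Phi(y)=\mathsf u(\eta-y)\quad\text{for a.e.\ }y .
\end{equation}
Uniqueness also gives invariance under orthogonal maps, so $\E\,\mathsf u\mathsf u^T=(\beta_d/d)I$.

\subsubsection{Existence and convergence}

For $z\in\TT$ define
\[
\eta_n^z=\{y:\ z+hy\text{ is a sample point}\},\qquad\Phi_n^z(y)=h^{-2}\big(\varphi(z+hy)-\varphi(z)\big).
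\]
The map $y+\nabla\Phi_n^z(y)$ pushes $\rho(z+hy)\,dy$ to $\eta_n^z$, and
\begin{equation}\label{eq:growth}
|\nabla\Phi_n^z(y)|\le H(z)/h+\eps|y| .
\end{equation}
Let $Z$ be uniform on $\TT$ and independent of the sample. By \eqref{eq:mom}, the tuple $(Z,\eta_n^Z,\Phi_n^Z,H(Z)/h)$ is tight, for vague convergence of configurations and locally uniform convergence of functions. Let $(Z,\eta,\Phi)$ be the first three components of a subsequential limit.

Given $Z$, the process $\eta$ is Poisson with intensity $\lambda=\rho(Z)$. Gradients of convergent convex functions converge wherever the limit is differentiable. With \eqref{eq:growth}, this shows that $y+\nabla\Phi(y)$ pushes $\lambda\,dy$ to $\eta$. The pair $(\eta,\Phi)$ is stationary given $Z$, because $Z+hx$ is uniform for every $x$. In particular $\Phi$ is almost surely differentiable at $0$. The moments of $H_\Phi$ are finite by \eqref{eq:mom}.

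For the remaining growth condition, Fourier series give
\[
\E\|\lin\|_{H^{3/4}}^2\lesssim\E\|\rho_n-\rho*k_h\|_{H^{-5/4}}^2\lesssim\frac1n\sum_{m\in\mathbb Z^d\setminus0}|m|^{-5/2}|\hat k(hm)|^2\lesssim h^{5/2}.
\]
With Lemma~\ref{lem:lin} this yields $\E\,\Phi_n^Z(y)^2\lesssim1+|y|^{3/2}$, and Fatou's lemma passes the bound to $\Phi$. Therefore
\[
\big(\lambda^{1/d}\eta,\ \lambda^{2/d}\Phi(\lambda^{-1/d}\,\cdot)\big)
\]
is a Poisson solution. This completes the proof of Lemma~\ref{lem:poisson}. By uniqueness, along the whole sequence,
\begin{equation}\label{eq:local}
(Z,\eta_n^Z,\Phi_n^Z)\Rightarrow(Z,\eta,\Phi),\qquad\text{and $\Phi$ is a function of $(Z,\eta)$.}
\end{equation}

\subsubsection{Asymptotically local fields}

Call $\xi(z,\eta)$ a \emph{local function} if it is bounded, uniformly Lipschitz in $z$, continuous in $\eta$, and depends only on $\eta\cap B_L$ for some $L$. Local functions are dense in $L^2$ of the law of $(Z,\eta)$.

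Call a sequence of random fields $A_n$ on $\TT$ \emph{asymptotically local with limit} $A(z,\eta)$ if, for each $\delta>0$, some local function $\xi$ satisfies
\[
\E|A(Z,\eta)-\xi(Z,\eta)|^2\le\delta,\qquad\limsup_n\E|A_n(Z)-\xi(Z,\eta_n^Z)|^2\le\delta .
\]
By density and uniform integrability, this holds whenever $A_n(Z)$ has bounded fourth moments and
\[
(Z,\eta_n^Z,A_n(Z))\Rightarrow(Z,\eta,A(Z,\eta)).
\]
We also use the definition for fields built from $n-1$ samples.

\begin{lemma}\label{lem:avg}
Let $A_n$ be asymptotically local with limit $A$, and put $\bar A(z)=\E[A\mid Z=z]$. Then
\[
\lim_{r\to\infty}\limsup_n\E\|A_n*k_{rh}-\bar A\|_2^2=0 .
\]
\end{lemma}

\begin{proof}
Convolution is a contraction, so we may take $A_n(z)=\xi(z,\eta_n^z)$. Then $\E A_n\to\bar A$ pointwise and boundedly. Let $r\ge L$. Resampling one point changes $A_n*k_{rh}(z)$ by $O(r^{-d})$, and only with probability $O(r^d/n)$. By the Efron--Stein inequality the variance is $O(r^{-d})$.
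\end{proof}

By \eqref{eq:mom}, \eqref{eq:Lam}, \eqref{eq:growth} and \eqref{eq:local}, the fields $h^{-2}\rho\,uu^T$ and $h^{-2}M^1*k_h$ are asymptotically local. Their limits are $\lambda\nabla\Phi(0)\nabla\Phi(0)^T$ and
\[
\lambda\int_0^1t\int k\big(y+t\nabla\Phi(y)\big)\,\nabla\Phi(y)\nabla\Phi(y)^T\,dy\,dt .
\]
In the expectation of the latter, stationarity lets us replace $\nabla\Phi(y)$ by $\nabla\Phi(0)$. So the two conditional means are $2\bar M$ and $\bar M$, where
\[
\bar M=\frac{\beta_d}{2d}\,\rho^{1-2/d}\,I .
\]
Lemma~\ref{lem:avg} now gives, for every continuous matrix field $B$,
\begin{equation}\label{eq:uu}
h^{-2}\int B:uu^T\,d\PP\longrightarrow2\int B:\bar M\qquad\text{in }L^2,
\end{equation}
and also
\begin{equation}\label{eq:Mavg}
\lim_{r\to\infty}\limsup_n\E\|h^{-2}M^1*k_h*k_{rh}-\bar M\|_2^2=0 .
\end{equation}
Finally, direct differentiation gives $\Delta\rho^{1-2/d}=(\frac d2-1)\cL\rho^{-2/d}$. Hence for smooth $f$,
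\begin{equation}\label{eq:ibp}
2\int\nabla^2f:\bar M=\gamma_d\int\rho^{-2/d}\,\cL f .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lln}}\label{pf:lln}

On $\TT$, take $B=I$ in \eqref{eq:uu}. By scaling, the result holds on a torus of any side length. Now let $d\ge5$, and let $\rho$ be a positive Schwartz density on $\R^d$.

\paragraph{Lower bound.} The projection onto $\R^d/L\mathbb Z^d$ is $1$-Lipschitz. It sends $\rho$ to a smooth positive density that is at least $\rho$ on $[-L/2,L/2)^d$. So $n^{2/d}C_n$ dominates a variable that converges in $L^1$ to at least $\beta_d\int_{[-L/2,L/2)^d}\rho^{1-2/d}$. Letting $L\to\infty$, the negative part of $n^{2/d}C_n-\beta_d\int\rho^{1-2/d}$ tends to zero in $L^1$.

\paragraph{Upper bound.} Reflections give a $1$-Lipschitz, $2^d$-to-one map from the torus of side $4L$ onto $[-L,L]^d$, which is the identity on that cube. Let $0\le\chi\le1$ be a smooth cutoff supported inside the cube. On the torus put $\tilde\rho=(1-\delta)\chi\rho+\delta'$, where $\delta'>0$ is so small that the image of $\tilde\rho$ is at most $\rho$.

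Let $m<1$ be the mass of $\tilde\rho$. Write $\PP=m\PP_1+(1-m)\PP_2$, where $m\PP_1$ is the image of $\tilde\rho$. Let $N\sim\mathrm{Bin}(n,m)$ count the samples drawn from $\PP_1$, and put $\tilde\PP=\frac Nn\PP_1+(1-\frac Nn)\PP_2$. Convexity of $W_2^2$ gives
\[
\E W_2^2(\PP,\tilde\PP)\le\E|N/n-m|\;W_2^2(\PP_1,\PP_2)=O(n^{-1/2})=o(n^{-2/d}).
\]
To bound $W_2^2(\tilde\PP,\Pn)$, transport the two components separately. Use the torus result for $\PP_1$. Use \eqref{eq:fg} for $\PP_2$, whose fourth moment is $O(1/(1-m))$. Then
\[
\limsup_nn^{2/d}\,\E C_n\le\beta_d\int\tilde\rho^{1-2/d}+C(1-m)^{1/2-2/d}.
\]
We can choose $L,\chi,\delta,\delta'$ so that $m\to1$ and $\int\tilde\rho^{1-2/d}\to\int\rho^{1-2/d}$. Together with the lower bound, this proves convergence in $L^1$. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}\label{pf:clt}

\subsubsection{Dimensions two, three and four}

Put $\nu_x=k_h(\cdot-x)-\rho*k_h$, $K_h(x,y)=\int\nu_x\,G\nu_y$ and
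\[
Q=\frac1{n^2}\sum_{i,j}K_h(X_i,X_j).
\]
The kernel $K_h$ is symmetric and degenerate. Up to an error $O(h^2)$, it is $G$ smoothed by $k_h$ in each variable. In particular $|K_h|\lesssim h^{2-d}=nh^2$, with a logarithm when $d=2$. Expanding the quadratic form gives
\[
Q-Q'=\frac2n\big(\lin*k_h(X_1)-\lin*k_h(X_1')\big)+O(h^2/n).
\]
Subtract this from \eqref{eq:dual}. Lemma~\ref{lem:lin} and the one-sided Efron--Stein inequality give $\Var(C_n-Q)\lesssim h^4/n$. The diagonal part of $Q$ also has variance $\lesssim h^4/n$. Hence
\[
n(C_n-\E C_n)=\frac1n\sum_{i\ne j}K_h(X_i,X_j)+R_n,\qquad\E R_n^2\lesssim n^{1-4/d}.
\]

For $d\le3$ the remainder tends to zero. Moreover $G\in L^2(\PP\otimes\PP)$, and $K_h\to G$ in that space. The nonzero eigenvalues of this kernel on $L^2(\PP)$ are $1/\lambda_i$. This proves Part~1.

For $d=4$ the remainder is bounded in $L^2$. We have $|K_h(x,y)|\lesssim(|x-y|+h)^{-2}$. This gives $\E K_h^4\lesssim n$ and $|K_h^{(2)}(x,y)|\lesssim1+|\log|x-y||$. The unit sphere of $\R^4$ has area $2\pi^2$, so \eqref{eq:green4} gives
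\[
\E K_h^2\sim\frac{2\pi^2\log(1/h)}{16\pi^4}=\frac{\log n}{32\pi^2}.
\]
Hall's theorem proves Part~2.

\subsubsection{The cost of one point}

For the rest of the proof, $d\ge5$. Put $F=nh^{-2}C_n$. We must find the limit of $(F-\E F)/\sqrt n$. Given $n-1$ samples $\mathbf X$, define
\[
f(x)=F(x,\mathbf X)-\int F(x',\mathbf X)\,d\PP(x'),\qquad a(x)=\frac nh\int_{T^{-1}(x)}u\,d\PP ,
\]
where $T$ and $u$ are computed for the sample $(x,\mathbf X)$. Thus $ha(x)$ is the mean displacement over the cell of $x$. By \eqref{eq:dual} and Lemma~\ref{lem:lin},
\begin{equation}\label{eq:fbound}
\E\|f\|_2^2\lesssim\E(F-F')^2\lesssim1 .
\end{equation}
Moving $x$ while keeping the cells fixed gives $f(x+hy)\le f(x)+2a(x)\cdot y+|y|^2$. The function $f$ is Lipschitz, so
\begin{equation}\label{eq:grad}
h\nabla f=2a\quad\text{a.e.}
\end{equation}

For a symmetric function $A$ of $\mathbf X$, let $A^{[m]}$ be obtained by setting $m$ arguments to $X_1,\dots,X_m$ and integrating out the others. The Doob decomposition of $F$ is
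\begin{equation}\label{eq:doob}
F-\E F=\sum_{m=0}^{n-1}f^{[m]}(X_{m+1}).
\end{equation}

\begin{lemma}\label{lem:a}
The field $a$ is asymptotically local with limit $\rho(z)^{-1/d}\mathsf a(\rho(z)^{1/d}\eta)$, for a function $\mathsf a$ that does not depend on $\rho$. At intensity one, $\E\,\mathsf a=0$ and $\E|\mathsf a|^2>0$.
\end{lemma}

\begin{proof}
With $\mathsf u$ from \eqref{eq:factor} and $\eta_0=\eta\cup\{0\}$, define
\[
\mathsf a(\eta)=\int\mathsf u(\eta_0-y)\,\mathbf 1\{y+\mathsf u(\eta_0-y)=0\}\,dy .
\]
By \eqref{eq:factor}, the mean displacement over the cell of any point of a Poisson solution equals $\mathsf a$ evaluated at the other points, seen from that point.

Weighting by $\rho(Z)$, we may take $Z\sim\PP$ in \eqref{eq:local}. Then $T(Z)$ is a uniformly chosen sample point. So $T(Z)$ has law $\PP$, and the remaining points form an independent sample $\mathbf X$. Also $|a(T(Z))|\lesssim H(Z)/h$ has bounded moments.

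Pass to an almost sure representation of \eqref{eq:local} in which $H(Z)/h$ also converges. In rescaled coordinates the chosen point is $\nabla\Phi_n^Z(0)$, which converges to $Y=\nabla\Phi(0)\in\eta$. The points of $\eta$ are simple and isolated, so the indicator of the cell of the chosen point converges a.e. The cells stay bounded by \eqref{eq:growth}. Hence $a(T(Z))$ converges to the mean displacement over the cell of $Y$. The other points, seen from the chosen point, converge to a Poisson process of intensity $\rho(Z)$. Removing the weight $\rho$ proves the first claim. Reflection symmetry gives $\E\,\mathsf a=0$.

Suppose that $\mathsf a=0$ almost surely. Then every point of a Poisson solution is the centroid of its cell. Each cell is convex and has volume one. A cell of diameter $\Delta$ therefore has width $\gtrsim\Delta^{1-d}$ in every direction. The centroid of a convex body is at distance at least $1/(d+1)$ times the corresponding width from each supporting hyperplane. So the cell contains a ball of radius $c\Delta^{1-d}$ about its centroid. No other point lies in this ball, since every point is interior to its own cell.

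The cell of $Y$ has diameter $\lesssim H_\Phi(0)$. The distance $r$ from $Y$ to its nearest neighbor would thus have finite negative moments of all orders. But the other points seen from $Y$ are Poisson, so $\E r^{-d}=\infty$. This is a contradiction.
\end{proof}

By \eqref{eq:grad}, for $R\ge1$,
\[
f(x)-f*k_{Rh}(x)=-2\int k_R(y)\int_0^1y\cdot a(x+shy)\,ds\,dy .
\]
For fixed $R$, this operation on $a$ is bounded on $L^2$. It maps a local function to a local function, up to a uniform error $O(h)$. Therefore $f-f*k_{Rh}$ is asymptotically local. With $\lambda=\rho(z)$, its limit is
\begin{equation}\label{eq:DR}
\lambda^{-2/d}D_{R\lambda^{1/d}}(\lambda^{1/d}\eta),\qquad D_R(\eta)=-2\int k_R(y)\int_0^1y\cdot\mathsf a(\eta-sy)\,ds\,dy .
\end{equation}
This limit has conditional mean zero given $z$.

\subsubsection{The low frequencies}

We first compare a sum over the sample with an integral over an added point. Conditioning on only part of the sample makes this possible without any stability assumption.

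\begin{lemma}\label{lem:hoeffding}
Let $b(x,\mathbf X)$ be square integrable and symmetric in the $n-1$ arguments $\mathbf X$. Put
\[
Y(\mathbf X)=\int b(x,\mathbf X)\,d\PP(x),\qquad S=\frac1n\sum_ib(X_i,X_{-i}),
\]
where $X_{-i}$ omits $X_i$. If $t<1$ and $m\le t(n-1)$, then
\[
\E\big(\E[S\mid X_1,\dots,X_m]-Y^{[m]}\big)^2\le\frac{4\,\E b^2}{n(1-t)} .
\]
\end{lemma}

\begin{proof}
We use the orthogonal Hoeffding decomposition, indexed by subsets $I\subseteq\{1,\dots,n\}$. Let $b_{i,I}$ be the $I$-component of $b(X_i,X_{-i})-Y(X_{-i})$. It vanishes unless $i\in I$. The $I$-component of $Y(X_{-i})$ vanishes if $i\in I$. Otherwise it equals a variable $Y_I$ that does not depend on $i$. So for $|I|=l\le m$,
\[
S_I-Y_I=\frac1n\sum_{i\in I}b_{i,I}-\frac lnY_I,\qquad
\E(S_I-Y_I)^2\le\frac{2l}{n^2}\sum_{i\in I}\E b_{i,I}^2+\frac{2l}{n}\,\E Y_I^2 .
\]
The quantity to be bounded is the sum of $\E(S_I-Y_I)^2$ over $I\subseteq\{1,\dots,m\}$. Among the $l$-subsets of $\{1,\dots,n\}$, or of $\{1,\dots,n-1\}$, these sets make up a fraction at most $t^l$. The terms depend only on $l$, by symmetry. Finally,
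\[
\sum_I\sum_{i\in I}\E b_{i,I}^2\le n\,\E b^2,\qquad\sum_{I\subseteq\{1,\dots,n-1\}}\E Y_I^2\le\E b^2,\qquad lt^l\le\frac1{1-t}.
\]
These bounds give the claim.
\end{proof}

\begin{lemma}\label{lem:low}
Let $\bar f=\gamma_d(\rho^{-2/d}-\int\rho^{-2/d}d\PP)$. For each $t<1$,
\[
\lim_{R\to\infty}\limsup_n\max_{m\le t(n-1)}\E\|f^{[m]}*k_{Rh}-\bar f\|_2^2=0 .
\]
\end{lemma}

\begin{proof}
Let $G_z=G(k_{Rh}(\cdot-z))$, so that $\cL G_z=k_{Rh}(\cdot-z)-\rho$. For $Rh\le1$, the bounds on $G$ give, uniformly in $x$,
\begin{equation}\label{eq:Gz}
\int G_z(x)^2\,dz\lesssim(Rh)^{4-d},\qquad\int|\nabla G_z(x)|^2\,dz\lesssim(Rh)^{2-d}.
\end{equation}
Since $\int f\,d\PP=0$, integration by parts and \eqref{eq:grad} give
\[
f*k_{Rh}(z)=\int b_z(x,\mathbf X)\,d\PP(x),\qquad b_z(x,\mathbf X)=\frac2h\nabla G_z(x)\cdot a(x).
\]
By \eqref{eq:Gz}, $\int\E b_z^2\,dz\lesssim nR^{2-d}$. So Lemma~\ref{lem:hoeffding} lets us replace $f^{[m]}*k_{Rh}(z)$ by $\E[S_z\mid X_1,\dots,X_m]$, at an integrated squared cost $O(R^{2-d}/(1-t))$. Here, by \eqref{eq:T1},
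\[
S_z=\frac2{h^2}\int\nabla G_z(Tx)\cdot u(x)\,d\PP(x)=\frac2{h^2}\int G_z\,d(\Pn-\PP)+\frac2{h^2}\int\nabla^2G_z:dM^1 .
\]
Conditional expectation is a contraction, so it suffices to compare $S_z$ with $\bar f(z)$. By \eqref{eq:Gz}, the first term of $S_z$ has integrated second moment $O(R^{4-d})$, which tends to zero because $d\ge5$.

For the second term, take $\|\chi\|_2\le1$ and put $B=\int\chi(z)\nabla^2G_z\,dz=\nabla^2G(\chi*k_{Rh})$. Elliptic regularity gives $\|\nabla^sB\|_2\lesssim(Rh)^{-s}$ for $0\le s\le d+1$. For $1\le r\le R$, the field $B'=B-B*k_h*k_{rh}$ therefore satisfies
\[
h^s\|\nabla^sB'\|_2\lesssim rh^{s+1}\|\nabla^{s+1}B\|_2\lesssim r/R\qquad(0\le s\le d).
\]
The Sobolev inequality on balls of radius $h$ gives
\[
\Big|\int B':dM^1\Big|\lesssim\int\Lambda(y)\sup_{B_h(y)}|B'|\,dy\lesssim\|\Lambda\|_2\sum_{s=0}^dh^s\|\nabla^sB'\|_2\lesssim\frac rR\|\Lambda\|_2 .
\]
Taking the supremum over $\chi$, we obtain
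\[
\Big\|\int\nabla^2G_z:(h^{-2}dM^1-\bar M\,dx)\Big\|_{L^2(dz)}\lesssim\frac rR\,h^{-2}\|\Lambda\|_2+\|h^{-2}M^1*k_h*k_{rh}-\bar M\|_2 .
\]
Take $r=\sqrt R$. By \eqref{eq:Lam} and \eqref{eq:Mavg}, the second moment of the right side tends to zero as $n\to\infty$ and then $R\to\infty$. Finally, \eqref{eq:ibp} gives $2\int\nabla^2G_z:\bar M=\bar f*k_{Rh}(z)$, which converges uniformly to $\bar f(z)$ as $n\to\infty$.
\end{proof}

\subsubsection{The martingale limit}

Let $X\sim\PP$, and let $\eta$ be Poisson with intensity $\rho(X)$ given $X$. Let $\eta_s$ keep each point of $\eta$ independently with probability $s$.

\begin{lemma}\label{lem:mart}
Let $A_n$ be an asymptotically local real field with limit $A$, symmetric in $n-1$ samples. For $t\le1$,
\[
\frac1{\sqrt n}\sum_{m\le t(n-1)}\Big(A_n^{[m]}(X_{m+1})-\int A_n^{[m]}d\PP\Big)\Rightarrow\cN\Big(0,\int_0^t\Var\big(\E[A(X,\eta)\mid X,\eta_s]\big)\,ds\Big),
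\]
and the variances converge.
\end{lemma}

\begin{proof}
The summands are martingale differences. The variance of the left side is thus $\lesssim\E\|A_n\|_2^2$, and the limiting variance is at most $\E A(X,\eta)^2$. By approximation we may take $A_n(z)=\xi(z,\eta_n^z)$. The summands are then bounded.

The conditional variance of the $m$th summand is $\Var_\PP(A_n^{[m]})$. Changing one sample affects $A_n^{[m]}$ only on two balls of volume $O(1/n)$. By the Efron--Stein inequality, both $\int A_n^{[m]}d\PP$ and $\int(A_n^{[m]})^2d\PP$ have variance $O(1/n)$.

Suppose that $m/n\to s$. Near each $z$, the revealed and unrevealed rescaled points in $B_L$ converge in total variation to independent Poisson processes of intensities $s\rho(z)$ and $(1-s)\rho(z)$. So the conditional variance converges in $L^1$ to the integrand above. Bounded convergence and the martingale central limit theorem finish the proof.
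\end{proof}

Fix $t<1$. Let $V_{n,t}$ be $n^{-1/2}$ times the part of \eqref{eq:doob} with $m\le t(n-1)$. Apply Lemma~\ref{lem:mart} to
\[
A_n=f-f*k_{Rh}+\bar f .
\]
By Lemma~\ref{lem:low}, the $L^2$ distance between the resulting sum and $V_{n,t}$ tends to zero as $n\to\infty$ and then $R\to\infty$. By \eqref{eq:DR}, the limiting variance of the sum is
\begin{equation}\label{eq:var}
\int\rho^{1-4/d}\,w(R\rho^{1/d},t)+t\Var_\PP(\bar f),\qquad w(R,t)=\int_0^t\E\big[\E[D_R\mid\eta_s]^2\big]\,ds ,
\end{equation}
where $w$ is computed at intensity one.

First take $\rho\equiv1$. Then $\sqrt{w(R,t)}$ is within $o(1)$, as $R\to\infty$, of both the upper and the lower limit of $(\E V_{n,t}^2)^{1/2}$. So $w(t)=\lim_Rw(R,t)=\lim_n\E V_{n,t}^2$ exists. It is nondecreasing in $t$, and it is bounded by \eqref{eq:fbound}. Define
\[
\alpha_d=\lim_{t\uparrow1}w(t).
\]

Return to a general $\rho$. By \eqref{eq:fbound}, the terms omitted from $V_{n,t}$ have variance $\lesssim1-t+1/n$. Letting $R\to\infty$ and then $t\uparrow1$ in \eqref{eq:var}, we obtain $(F-\E F)/\sqrt n\Rightarrow\cN(0,\sigma^2)$ with convergence of variances. For the joint statement, add a multiple $c\ell$ to $A_n$. This replaces $\Var_\PP(\bar f)$ by $\Var_\PP(\bar f+c\ell)$, and the Cram\'er--Wold device applies.

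\subsubsection{Nondegeneracy}

It remains to show that $\alpha_d>0$. Take $\rho\equiv1$ and put $c=(\E|\mathsf a|^2)^{1/2}>0$. By Lemma~\ref{lem:a}, there is a local field $\xi_n(z)=\xi(z,\eta_n^z)$ with $\E\|a-\xi_n\|_2^2\le(c/10)^2$ for large $n$.

Let $m\ge(1-\delta)n$. With probability $1-O(\delta)$, no unrevealed sample lies within $Lh$ of a given point. So $\E\|\xi_n^{[m]}-\xi_n\|_2^2=O(\delta)$. By continuity of $\xi$, also $\limsup_n\E\|\xi_n*k_{\delta h}-\xi_n\|_2^2\to0$ as $\delta\to0$. Hence there is a fixed $\delta>0$ such that, for large $n$ and all $m\ge(1-\delta)n$,
\[
\E\|a^{[m]}*k_{\delta h}\|_2^2\ge c^2/4 .
\]
On the other hand, \eqref{eq:grad} gives $\|a^{[m]}*k_{\delta h}\|_2\lesssim\delta^{-1}\|f^{[m]}\|_2$. By \eqref{eq:doob},
\[
\alpha_d=\lim_n\frac1n\sum_m\E\|f^{[m]}\|_2^2\gtrsim\delta^3c^2>0 .
\]
This completes the proof of Theorem~\ref{thm:clt}. \qed

\subsection{Proof of Theorem~\ref{thm:gan}}\label{pf:gan}

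Since $W_2(\PP_{\hat\theta},\PP)\le2\sqrt{C_n}$, compactness gives $\hat\theta\to\theta_0$ in probability. So we may assume that $\hat\theta$ is an interior point. Let $\hat u$ be the optimal displacement from $\PP_{\hat\theta}$ to $\Pn$. Then $\int|\hat u|^2d\PP_{\hat\theta}\le C_n=O_P(h^2)$, and Lemma~\ref{lem:mono} gives $\|\hat u\|_\infty=o_P(1)$. Define $\hat s$ like $s$, with $\hat\theta$ in place of $\theta_0$. If both are normalized to have Lebesgue mean zero, then $\hat s\to s$ in probability in every $C^l$ norm.

\paragraph{The first-order condition.} The image of $\PP_{\hat\theta}$ under $x+\tau\nabla\hat s_i(x)$ has density $\rho_{\hat\theta+\tau e_i}+O(\tau^2)$. By \eqref{eq:W2L2}, whose constant is uniform over the family,
\[
W_2(\PP_{\hat\theta+\tau e_i},\Pn)\le\|\hat u-\tau\nabla\hat s_i\|_{L^2(\PP_{\hat\theta})}+O(\tau^2).
\]
Minimality of $\hat\theta$ forces $\int\nabla\hat s_i\cdot\hat u\,d\PP_{\hat\theta}=0$. Taylor's formula then gives
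\begin{equation}\label{eq:foc}
\int\hat s_i\,d(\Pn-\PP_{\hat\theta})=\frac12\int\nabla^2\hat s_i:\hat u\hat u^T\,d\PP_{\hat\theta}+o_P(h^2).
\end{equation}
We have $\int s_i\,\partial_{\theta_j}\rho_\theta|_{\theta_0}=J_{ij}$, and $\sqrt n(\Pn-\PP)$ is bounded in probability in $H^{-d}$. So the left side of \eqref{eq:foc} is the $i$th entry of
\[
\int s\,d(\Pn-\PP)-(J+o_P(1))(\hat\theta-\theta_0)+o_P(n^{-1/2}).
\]
In particular $|\hat\theta-\theta_0|=O_P(n^{-1/2}+h^2)$. Since $d\ge3$, \eqref{eq:W2L2} gives $W_2(\PP,\PP_{\hat\theta})=o_P(h)$.

\paragraph{Replacing $\hat u$ by $u$.} Given the sample, couple $Z\sim\PP$ and $Z'\sim\PP_{\hat\theta}$ optimally, using nearest lifts to $\R^d$. Put $Y=Z'+\hat u(Z')$ and $V=(Y-Z)/h$. Write $\E_*$ for expectation given the sample. The triangle inequality gives $\E_*|V|^2\le h^{-2}C_n+o_P(1)$. Since $Y$ has law $\Pn$, the nonnegative variable
\[
h^{-2}\big(\varphi(Z)+\tfrac12|Y-Z|^2-\psi(Y)\big)=\sup_y\big(y\cdot V-\Phi_n^Z(y)-\tfrac12|y|^2\big)
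\]
has conditional mean $\frac12(\E_*|V|^2-h^{-2}C_n)=o_P(1)$.

Thus in every joint subsequential limit with \eqref{eq:local}, $V$ is a subgradient at $0$ of $\Phi+|y|^2/2$. That function is almost surely differentiable at $0$. So $V-V_0\to0$ in probability, where $V_0=u(Z)/h$. Moreover,
\[
\E_*|V-V_0|^2=\E_*|V|^2-\E_*|V_0|^2-2\,\E_*[(V-V_0)\cdot V_0]=o_P(1),
\]
because $V_0$ has bounded fourth moments and $\E_*|V|^2=O_P(1)$.

We may therefore replace $(\hat u,\PP_{\hat\theta})$ by $(u,\PP)$ on the right side of \eqref{eq:foc}. By \eqref{eq:uu} and \eqref{eq:ibp}, that side equals
\[
\frac{\gamma_d}2h^2\int\rho^{-2/d}\,\cL s_i+o_P(h^2)=\frac{\beta_d}4h^2\,\partial_{\theta_i}\int\rho_\theta^{1-2/d}\Big|_{\theta_0}+o_P(h^2).
\]
Solving for $\hat\theta-\theta_0$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{pf:gauss}

By Theorem~\ref{thm:lln}, $h^{-2}C_n$ converges to
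\[
c=\beta_d\int\rho^{1-2/d}=2\pi\beta_d(1-2/d)^{-d/2}.
\]
The algorithm minimizes $\E_*|X-AN|^2$ over $A$ and over couplings of $X\sim\Pn$ with $N\sim\cN(0,I)$. At the optimum, the residual $X-\hat AN$ is orthogonal to $N$. Let $h^2\Sigma_n$ be the second moment matrix of the residual. Since $n^{-1/2}=o(h^2)$,
\[
\hat A\hat A^T=\E_*XX^T-h^2\Sigma_n=I-h^2\Sigma_n+o_P(h^2),\qquad\Tr\Sigma_n\le h^{-2}C_n=c+o_P(1).
\]
Consequently,
\begin{equation}\label{eq:bures}
W_2\big(\cN(0,\hat A\hat A^T),\PP\big)=\|(\hat A\hat A^T)^{1/2}-I\|_F=\tfrac12h^2\|\Sigma_n\|_F+o_P(h^2),
\end{equation}
which is $o_P(h)$.

Fix a matrix $S$ with determinant one. The integral $\int\rho^{1-2/d}$ is unchanged when $\PP$ is pushed forward by $S$. The triangle inequality and Theorem~\ref{thm:lln} for $S_\#\PP$ give
\[
\Tr(S\Sigma_nS^T)\ge h^{-2}W_2^2\big(S_\#\cN(0,\hat A\hat A^T),S_\#\Pn\big)=c+o_P(1).
\]
Apply this to a countable dense set of matrices $S$. Every subsequential limit in law $\Sigma$ of $\Sigma_n$ then satisfies, almost surely,
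\[
d(\det\Sigma)^{1/d}=\inf_{\det S=1}\Tr(S\Sigma S^T)\ge c\ge\Tr\Sigma .
\]
The equality case of the AM--GM inequality forces $\Sigma=(c/d)I$. Hence $\|\Sigma_n\|_F\to c/\sqrt d$ in probability, and \eqref{eq:bures} proves the theorem. \qed

\end{document}
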